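\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\cP}{\mathscr{P}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\cB}{\mathscr{B}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cU}{\mathscr{U}}
\newcommand{\kf}{\kappa_{\mathrm{fix}}}
\newcommand{\ko}{\kappa_{\mathrm{orc}}}
\DeclareMathOperator{\tr}{tr}

\title{The price of coherence in Gibbs posterior inference on multivariate quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

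\begin{document}
\maketitle

\begin{abstract}
The Gibbs posterior for a $d$-variate quantile needs no model and updates coherently, but its limiting covariance is not the sandwich covariance, so its valid credible sets are too large. We determine how much of this mismatch can be removed by changing the loss, allowing any regular loss with any finite number of nuisance parameters. If the score covariance is nonsingular, none of it can: the limiting posterior is the usual one up to a learning rate. We then construct losses with singular score covariance that do better. On densities bounded in $L^s$ they make the mismatch arbitrarily small when $s>d/(d-1)$. When $s\le d/(d-1)$, every regular loss has unbounded mismatch, even with an oracle learning rate. On natural classes where the usual posterior inflates variances by a worst-case factor $K$, the minimax factor is exactly $(K+1)^2/(4K)$ for a fixed learning rate, and is at least $K/4$ for an oracle one. For a fixed rate, the unboundedness extends to general convex losses with kinks, including those of quantile regression.

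\smallskip
\emph{Keywords and phrases:} Covariance mismatch; credible sets; elicitability; learning rate; minimax bound; spatial median.
\end{abstract}

\section{Introduction}
\label{S:intro}

A geometric quantile \citep{chaudhuri} is defined by minimizing an expected loss, without reference to a statistical model. \citet{bm} used that loss to build a Gibbs posterior for it. Their posterior accepts a prior on the quantile itself, and it is \emph{coherent} in the sense of \citet{bhw}: updating one observation at a time gives the same answer as updating all at once. It is also asymptotically normal, but its covariance has a different shape from that of the sample quantile. A learning rate small enough to give coverage in one direction therefore wastes precision in the others. Bhattacharya and Martin set aside the corrections that would destroy the generalized Bayes interpretation, and accepted the mismatch as a cost of working without a model.

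Work on this problem has mostly taken one of three routes. The first keeps the loss and tunes the learning rate \citep{sm,lhw,tanaka,luo}. This corrects the scale only, and \citet{luo} quantify the error in shape that remains for a given loss. The second adjusts the posterior with an estimated sandwich matrix \citep{muller,ywh} or uses a nonadditive criterion \citep{fdk}. This gives up coherence, as \citet{fdk} point out for their own method and for the other calibration methods then available. The third puts a nonparametric prior on the whole distribution \citep{bg}, which makes it hard to use a prior on the quantile.

Is the cost really unavoidable, and if so, how large is it? Coherence does not tie us to the defining loss. We could add scale or shape parameters, use a flexible working likelihood, or introduce parameters whose only job is to learn the sandwich matrix. We need only that the enlarged risk minimizer still determines the quantile, although this is not automatic \citep{han}. To our knowledge, no lower bound on the mismatch was available over such a class of procedures.

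We answer the question for all regular losses with finitely many parameters. Losses with nonsingular score covariance gain nothing over the posterior of \citet{bm} (Theorem~\ref{thm:unique}). Gains are possible with parameters whose score vanishes identically, and we give two explicit losses of this kind (Theorem~\ref{thm:upper}). Both are minimax. The first removes the mismatch to any prescribed accuracy whenever an $L^s$ bound on the density allows it (Theorem~\ref{thm:threshold}). The second needs only bounds on the curvature of the risk, and it reduces a variance inflation of $K$ to the optimal value $(K+1)^2/(4K)$, up to any prescribed error (Theorem~\ref{thm:exact}). Finally, the obstruction is not special to geometric quantiles (Theorem~\ref{thm:kinks}).

Two ideas in the proofs come from the theory of elicitation. Symmetry of the risk Hessian is known to restrict which functionals can be minimizers together \citep{osband,fz,fh}. Perturbing a distribution within a level set of the minimizer is the usual way to bound the dimension that a loss requires \citep{fk,df}. Those arguments show that something cannot be done exactly. Here we combine them with concavity of the posterior precision to find how well it can be done approximately. Section~\ref{S:background} gives background, Section~\ref{S:main} states the results, and Section~\ref{S:discuss} discusses their limits. The proofs are in the Appendix.

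\section{Background}
\label{S:background}

\subsection{Multivariate quantiles}

Let $d\ge2$, let $\|\cdot\|$ be the Euclidean norm, and fix $u\in\RR^d$ with $\|u\|<1$. Write $Pf=\int f\,dP$. The geometric $u$-quantile $\theta(P)$ minimizes $R_P(\theta)=P\ell_\theta$, where
\[ \ell_\theta(x)=\|x-\theta\|-\|x\|-u^\top\theta . \]
The case $u=0$ is the spatial median. With $e_\theta(x)=(\theta-x)/\|\theta-x\|$, the derivatives in $\theta$ are
\[ \dot\ell_\theta=e_\theta-u,\qquad \ddot\ell_\theta(x)=\frac{I-e_\theta(x)e_\theta(x)^\top}{\|x-\theta\|}. \]
Let $V_P(\vartheta)$ be the Hessian of $R_P$ at $\vartheta$, and set
\[ V(P)=V_P(\theta(P)),\qquad \Sigma(P)=P\dot\ell_{\theta(P)}\dot\ell_{\theta(P)}^\top,\qquad \Gamma(P)=V(P)^{-1}\Sigma(P)V(P)^{-1}. \]
The sample quantile $\hat\theta_n$ of $n$ iid observations is asymptotically $\nm_d(\theta(P),n^{-1}\Gamma(P))$.

We work within the class $\cS$ of distributions whose density $p$ is an everywhere positive Schwartz function. Our lower bounds therefore do not rely on atoms, discontinuities or heavy tails. For $P\in\cS$ the risk is smooth, and $V_P(\vartheta)$ and $\Sigma(P)$ are positive definite.

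\subsection{Gibbs posterior distributions}

Let $L_\gamma(x)$ be a loss indexed by $\gamma\in G\subseteq\RR^k$. Given a prior $\Pi$ and a learning rate $\omega>0$, the Gibbs posterior is
\begin{equation}
\label{eq:gibbs}
\Pi_n(d\gamma)\propto\exp\Bigl\{-\omega\sum_{i=1}^nL_\gamma(X_i)\Bigr\}\,\Pi(d\gamma).
\end{equation}
This update is coherent when $L$ and $\omega$ are fixed in advance. It includes parametric Bayesian inference, where $L$ is a negative log-likelihood.

Suppose that $PL_\gamma$ is minimized at $\gamma(P)$, with Hessian $H(P)$, and that $\tau(\gamma(P))=\theta(P)$ for some map $\tau$. Under the conditions of the usual Bernstein--von Mises theorems \citep{ch,kv,miller}, the posterior of $\tau(\gamma)$ is approximately
\begin{equation}
\label{eq:bvm}
\nm_d\bigl(\hat\theta_n,(\omega n)^{-1}S(P)\bigr),\qquad S(P)=\dot\tau H(P)^{-1}\dot\tau^\top,
\end{equation}
where $\dot\tau$ is the Jacobian at $\gamma(P)$. The posterior of \citet{bm} has $L=\ell$ and $S=V^{-1}$.

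\section{The smallest possible covariance mismatch}
\label{S:main}

\subsection{Definitions}

We identify measures with their densities. Let $\cD$ be the space of smooth compactly supported functions, and let $\cD_0$ consist of those with integral zero. A class $\cP$ of distributions is \emph{open} if, for every $P\in\cP$ and $Q_1,\dots,Q_J\in\cD_0$, it contains $P+\sum_i\zeta_iQ_i$ for all small $\zeta\in\RR^J$. Asking a procedure to target the quantile on an open class is a weak way of asking it to be model-free.

\begin{definition}
\label{def:regular}
A loss $L$ on $G\subseteq\RR^k$, together with a $C^1$ map $\tau$ into $\RR^d$, is \emph{regular} on an open class $\cP$ if the following hold.
\begin{enumerate}
\item For every $Q\in\cP\cup\cD$, the function $\gamma\mapsto QL_\gamma$ is $C^3$ on the interior of $G$. Its gradient is $Q\dot L_\gamma$, for a score function $\dot L_\gamma$ that does not depend on $Q$.
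\item For every $P\in\cP$, the risk $PL_\gamma$ has a unique minimizer $\gamma(P)$. It is interior to $G$, the Hessian $H(P)$ is positive definite, and $\tau(\gamma(P))=\theta(P)$.
\item The map $\zeta\mapsto\gamma(P+\sum_i\zeta_iQ_i)$ is continuous for every $P\in\cP$ and $Q_1,\dots,Q_J\in\cD_0$.
\end{enumerate}
It is \emph{nondegenerate} if the $k$ components of $\dot L_{\gamma(P)}$ are linearly independent for every $P\in\cP$.
\end{definition}

The dimension $k$ is arbitrary, and the loss may be nonconvex or have kinks, since only its expectations need to be smooth. For square-integrable scores, nondegeneracy is the familiar requirement that the score covariance be nonsingular.

For $c\ne0$, define the variance ratio and the mismatch at $P$ by
\[ \rho(P,c)=\frac{c^\top S(P)c}{c^\top\Gamma(P)c},\qquad \kappa(P)=\frac{\max_c\rho(P,c)}{\min_c\rho(P,c)}. \]
Under \eqref{eq:bvm}, the equal-tailed credible interval for $c^\top\theta$ is asymptotically $(\rho/\omega)^{1/2}$ times as long as the Wald interval. It has at least nominal coverage exactly when $\omega\le\rho$. This leads to two measures of the price of validity:
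\[ \kf(L,\cP)=\frac{\sup_{P\in\cP,\,c}\rho(P,c)}{\inf_{P\in\cP,\,c}\rho(P,c)},\qquad \ko(L,\cP)=\sup_{P\in\cP}\kappa(P). \]
If we use the largest fixed rate that makes all intervals valid on $\cP$, the worst-case relative length is $\kf^{1/2}$. If an oracle chooses the rate separately for each $P$, it is $\ko^{1/2}$. Thus $\ko\le\kf$, and a lower bound on $\ko$ applies to every data-driven rate that converges to a positive constant. We write $\kf^\star(\cP)$ and $\ko^\star(\cP)$ for the infima over all losses regular on $\cP$, of all dimensions.

The same quantity controls joint credible sets. If the $100(1-\alpha)\%$ ellipsoid from \eqref{eq:bvm} has at least nominal coverage, then $\min_c\rho/\omega\ge\chi^2_{1,1-\alpha}/\chi^2_{d,1-\alpha}$. Its volume is then at least $(\chi^2_{1,1-\alpha}/\chi^2_{d,1-\alpha})^{d/2}\kappa(P)^{1/2}$ times that of the Wald ellipsoid.

\subsection{Nondegenerate losses}

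\begin{theorem}
\label{thm:unique}
Let $L$ be regular and nondegenerate on an open class $\cP\subseteq\cS$. Then $S(P)$ is a scalar multiple of $V(P)^{-1}$ for every $P\in\cP$. In particular, $\kappa(P)$ is the ratio of the largest to the smallest eigenvalue of $\Sigma(P)^{-1}V(P)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{proof:unique}.
\end{proof}

So, to first order and up to its learning rate, the posterior of \citet{bm} is the only nondegenerate one. Adding scatter matrices, skewness parameters or mixture components to a nondegenerate working likelihood either moves its target away from the quantile or leaves the shape of the limiting posterior unchanged.

\subsection{Two degenerate losses}

We consider two families of open classes. For $1\le s\le\infty$ and $M>0$, let
\[ \cB_s(M)=\{P\in\cS:\ \|p\|_{L^s}<M,\ P\|X\|<M\}. \]
For $0<a<b$ and $\delta>0$, let $\cC_\delta(a,b)$ consist of the $P\in\cS$ for which $\|\theta(P)\|<1/\delta$, $\Sigma(P)\succ\delta I$, and
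\[ V(P)\prec b\Sigma(P),\qquad V_P(\vartheta)\succ a\Sigma(P)\quad\text{whenever }\|\vartheta-\theta(P)\|\le\delta . \]
The constant $\delta$ serves only to give uniformity. As $\delta\downarrow0$, these classes increase to the set of all $P\in\cS$ for which the eigenvalues of $\Sigma^{-1}V$ lie in $(a,b)$.

Both of our losses have $\theta$ as a coordinate, with $\tau$ the projection onto it, so a prior for the quantile can be used directly. Both also have a nuisance parameter $z\in\RR^d$, and we abbreviate $\phi=\theta-z$.

For the first loss, let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. For $h>0$, define the pair of symmetric matrices
\[ F_\xi(x)=\chi(\|x-\xi\|/h)\,\bigl(\ddot\ell_\xi(x),\ \dot\ell_\xi(x)\dot\ell_\xi(x)^\top\bigr). \]
With further parameters $\xi\in\RR^d$ and $\eta=(\eta_1,\eta_2)$, a pair of positive definite matrices, put
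\begin{equation}
\label{eq:lossA}
L_{\theta,z,\xi,\eta}=N\ell_\phi+\tfrac12z^\top\eta_1\eta_2^{-1}\eta_1z+N\ell_\xi+\tfrac12\|\eta-F_\xi\|^2,
\end{equation}
where the last norm is the Frobenius norm. The second loss uses only values of $\ell$:
\begin{equation}
\label{eq:lossB}
L_{\theta,z}=N\ell_\phi+\frac{a+b}2\,(\ell_{\phi+z}-2\ell_\phi+\ell_{\phi-z})-\frac{ab}8\,(\ell_{\phi+z}-\ell_{\phi-z})^2 .
\end{equation}
The constants $N$ and $h$ depend on neither the data nor the sample size.

\begin{theorem}
\label{thm:upper}
\begin{enumerate}
\item[(i)] Let $s>d/(d-1)$ and $\eps>0$. There are $N$, $h$ and a compact parameter set for which \eqref{eq:lossA} is regular on $\cB_s(M)$ and $|\rho(P,c)-1|\le\eps$ for all $P\in\cB_s(M)$ and $c\ne0$.
\item[(ii)] Let $N>4b/\delta$ and $r=\min\{\delta/2,\,a\delta/(32b^2)\}$. On $G=\{\|\theta\|\le1/\delta,\ \|z\|\le r\}$, the loss \eqref{eq:lossB} is regular on $\cC_\delta(a,b)$, and
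\[ S=(NV)^{-1}+\{(a+b)V-ab\Sigma\}^{-1},\qquad \frac{4ab}{(a+b)^2}\le\rho(P,c)\le1+\frac bN . \]
\item[(iii)] In both cases, take any $P$ in the class, any $\omega>0$, and any continuous positive prior density on the parameter set. The total variation distance between the marginal posterior of $\theta$ and \eqref{eq:bvm} tends to zero in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{proof:upper}.
\end{proof}

Some remarks explain how these losses work.
\begin{itemize}
\item With $\phi$ held fixed, the derivative in $z$ at $z=0$ vanishes for almost every $x$. So $z$ adds posterior variance but no sampling variance. The term $N\ell_\phi$ locates the posterior and the terms in $z$ give it its shape. Theorem~\ref{thm:unique} shows that some degeneracy of this kind is necessary.
\item In \eqref{eq:lossA}, the sandwich matrix is learned at a separate pilot location $\xi$. The pilot is slightly biased, but the target of $\theta$ remains exactly the quantile.
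\item No tuning on the data is needed. The fixed rate $\omega=4ab/(a+b)^2$ makes the intervals from \eqref{eq:lossB} asymptotically valid for every $c$, at every level, throughout $\cC_\delta(a,b)$.
\end{itemize}

\subsection{Minimax mismatch}

The next two theorems are our main results. They show that neither construction can be improved.

\begin{theorem}
\label{thm:threshold}
If $\cB_s(M)$ is nonempty, then
\[ \kf^\star(\cB_s(M))=\ko^\star(\cB_s(M))=\begin{cases}1,&s>d/(d-1),\\ \infty,&s\le d/(d-1).\end{cases} \]
The value $1$ is not attained: every loss regular on a nonempty open class $\cP\subseteq\cS$ has $\ko(L,\cP)>1$.
\end{theorem}

\begin{proof}
See Appendix~\ref{proof:threshold}.
\end{proof}

\begin{theorem}
\label{thm:exact}
Let $K=b/a$. For every $d\ge2$ and every $\|u\|<1$,
\[ \frac K4\ \le\ \lim_{\delta\downarrow0}\ko^\star(\cC_\delta(a,b))\ \le\ \lim_{\delta\downarrow0}\kf^\star(\cC_\delta(a,b))\ =\ \frac{(K+1)^2}{4K}. \]
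If only nondegenerate losses are allowed, both limits equal $K$.
\end{theorem}

\begin{proof}
See Appendix~\ref{proof:exact}.
\end{proof}

The two ends of this display differ by less than $3/4$, however large $K$ is. Thus no regular loss, with any method of selecting its learning rate, can do much better in the worst case than \eqref{eq:lossB} does with a fixed rate. Table~\ref{tab} expresses the result in interval lengths. The number $(K+1)^2/(4K)$ is the Kantorovich constant, which also bounds the inefficiency of ordinary least squares \citep{bw}.

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\hline
$K$&2&4&10&100\\ \hline
Usual Gibbs posterior, oracle rate&1.41&2.00&3.16&10.00\\
Loss \eqref{eq:lossB}, fixed rate, $N\to\infty$&1.06&1.25&1.74&5.05\\
Lower bound, any regular loss, oracle rate&1.00&1.00&1.58&5.00\\ \hline
\end{tabular}
\caption{Worst-case asymptotic length of valid credible intervals relative to Wald intervals, computed from Theorem~\ref{thm:exact}.}
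\label{tab}
\end{table}

The lower bounds have a simple source. The matrix $V(P)$ integrates a kernel that is singular at the quantile. We show that the scores of a regular loss cannot have a singularity that follows the quantile as it moves. A very small mass near the quantile can therefore change $V$ by any amount while leaving every coordinate of $\gamma(P)$ fixed. Along such perturbations the posterior precision is concave, whereas the correct precision $V\Sigma^{-1}V$ is quadratic. In ratio, the best concave approximation to a parabola is its chord, and \eqref{eq:lossB} is built to produce the chord $(a+b)V-ab\Sigma$.

\subsection{Other nonsmooth losses}
\label{SS:general}

Now let $\ell_\theta(x)$ be a general loss, with $\theta\in\RR^d$, $d\ge1$, and $x$ in an open subset $\XX$ of a Euclidean space. Distributions have positive continuous densities on $\XX$, and members of $\cD$ are supported in $\XX$. All other definitions are unchanged.

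\begin{assumption}
\label{asmp}
The loss $\ell_\theta(x)$ is convex in $\theta$, with a jointly measurable subgradient $\dot\ell_\theta(x)$. There is a function $g_0\ge1$ such that $\|\dot\ell_\theta\|\le g_0$ for all $\theta$ and $Pg_0^2<\infty$ for all $P\in\cP$. With score $\dot\ell$ and $\tau$ the identity, $\ell$ is regular and nondegenerate on $\cP$.
\end{assumption}

Geometric quantiles satisfy this on $\cS$ with $g_0=2$. Say that $\ell$ \emph{has kinks} if, for every ball $O\subset\RR^d$, the set of $x$ for which $\theta\mapsto\ell_\theta(x)$ fails to be differentiable somewhere in $O$ is not a null set.

\begin{theorem}
\label{thm:kinks}
Fix $P_0$ and $\eps\in(0,1)$, and consider the contamination neighborhood $\cP=\{P:p-p_0\in\cD_0,\ \inf p/p_0>1-\eps\}$. If $\ell$ satisfies Assumption~\ref{asmp} and has kinks, then $\kf(L,\cP)=\infty$ for every loss $L$ regular on $\cP$.
\end{theorem}

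\begin{proof}
See Appendix~\ref{proof:kinks}.
\end{proof}

With $P_0$ Gaussian, for example, this covers univariate quantiles, geometric quantiles in any $\ell_r$ norm with $1<r<\infty$, linear quantile regression, and the multivariate quantile regression discussed by \citet{bm}. In each of these problems, a regular Bayesian or Gibbs posterior with a fixed rate has either intervals with coverage arbitrarily close to zero or intervals that are too long by an arbitrarily large factor. This is so however small the contamination.

\section{Concluding remarks}
\label{S:discuss}

We have found the first-order price of coherent, finite-dimensional inference on a multivariate quantile. It can be made as small as desired given a known $L^s$ bound on the density with $s>d/(d-1)$. It is the Kantorovich constant given only curvature bounds, and it is infinite on all of $\cS$. The lower bounds concern losses that are regular in the sense of Definition~\ref{def:regular}. They do not apply to infinite-dimensional nuisance parameters, to losses that change with $n$, or to risks without an interior minimum with positive definite Hessian.

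Two questions remain open.
\begin{itemize}
\item Theorem~\ref{thm:exact} locates the oracle constant only to within $3/4$, and its lower bound is uninformative for $K\le4$.
\item Our coverage statements are asymptotic at each fixed $P$. We have not studied the finite-sample behavior of \eqref{eq:lossA} and \eqref{eq:lossB}, or the cost of sampling when $N$ is large.
\end{itemize}

\appendix
\section{Proofs}

\subsection{Preliminary results}

Here $\ell$ satisfies Assumption~\ref{asmp} and $L$ is regular on $\cP$. Let $T_P$ be the span of the components of $\dot L_{\gamma(P)}$. Its members are locally integrable and have $P$-mean zero, so the only one annihilated by all of $\cD_0$ is zero. For $Q\in\cD$, let $V_Q(\vartheta)$ be the Hessian of $\theta\mapsto Q\ell_\theta$ at $\vartheta$.

By continuity and the implicit function theorem, $\gamma(P+\sum_i\zeta_iQ_i)$ and $\theta(P+\sum_i\zeta_iQ_i)$ are $C^2$ in $\zeta$. Their partial derivatives are $-H^{-1}Q_i\dot L_\gamma$ and $-V^{-1}Q_i\dot\ell_\theta$. Differentiating $\tau(\gamma)=\theta$ shows that $\dot\tau H^{-1}\dot L_\gamma-V^{-1}\dot\ell_\theta$ is annihilated by $\cD_0$. It also has mean zero, so
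\begin{equation}
\label{eq:if}
\dot\ell_{\theta(P)}=V(P)\,\dot\tau\,H(P)^{-1}\dot L_{\gamma(P)}\quad\text{a.e.}
\end{equation}
In particular, the components of $\dot\ell_{\theta(P)}$ lie in $T_P$, and $\dot\tau$ has rank $d$.

\begin{lemma}
\label{lem:concave}
Let $Q_1,\dots,Q_J\in\cD_0$ annihilate $T_P$. Let $\mathscr F\subseteq\cP$ be a convex set that contains $P$ and consists of distributions $P+\sum_it_iQ_i$. Then $\gamma$ is constant on $\mathscr F$, and $1/(c^\top Sc)$ is positive and concave on $\mathscr F$ for every $c\ne0$.
\end{lemma}

\begin{proof}
The point $\gamma(P)$ is stationary for the risk of every member of $\mathscr F$. On a segment starting at $P$, the set where the minimizer equals $\gamma(P)$ is closed by continuity. It is also open, by continuity and the local uniqueness in the implicit function theorem. Hence $\gamma$ and $\dot\tau$ are constant on $\mathscr F$, and $H$ is affine. Finally,
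\[ 1/(c^\top Sc)=\min\{y^\top Hy:\ c^\top\dot\tau y=1\} \]
is a minimum of affine functions.
\end{proof}

The next lemma is the main step. It says that we can move $\theta(P)$ while keeping all the scores under one envelope.

\begin{lemma}
\label{lem:envelope}
Let $\cU\subseteq\cP$ be nonempty and open. There are a ball $O\subset\RR^d$ and a locally integrable function $g\ge g_0^2$ with the following property. For every $\vartheta\in O$, some $P\in\cU$ has $\theta(P)=\vartheta$ and $\|\dot L_{\gamma(P)}\|\le Cg$ a.e., for some constant $C$.
\end{lemma}

\begin{proof}
Choose $P^\circ\in\cU$ to maximize $J=\dim T_{P^\circ}$, and choose $Q_1,\dots,Q_J\in\cD_0$ forming a basis of the dual of $T_{P^\circ}$. For small $\zeta$, put $P_\zeta=P^\circ+\sum_i\zeta_iQ_i\in\cU$, $\gamma_\zeta=\gamma(P_\zeta)$ and $\theta_\zeta=\theta(P_\zeta)$. Write $D$ for the Jacobian in $\zeta$. The $k\times J$ matrix $W$ with columns $Q_i\dot L_{\gamma_\zeta}$ has rank $J$ at $\zeta=0$, and hence nearby. By maximality, $\dim T_{P_\zeta}=J$.

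Let $f_\zeta=(D\gamma_\zeta)^\top\dot L_{\gamma_\zeta}$. For $Q\in\cD_0$, the function $\Lambda_Q(\zeta)=QL_{\gamma_\zeta}$ is $C^2$ with gradient $Qf_\zeta$. Since $D\gamma_\zeta=-H^{-1}W$, the matrix with columns $Q_if_\zeta$ is $-E$, where $E=W^\top H^{-1}W\succ0$. So the components of $f_\zeta$ form a basis of $T_{P_\zeta}$. By \eqref{eq:if},
\[ \dot\ell_{\theta_\zeta}=B(\zeta)f_\zeta \]
for a $d\times J$ matrix $B$ of rank $d$. Applying the $Q_i$ to this identity shows that $B$ is $C^1$ and that $D\theta_\zeta=V^{-1}BE$. Therefore $(D\theta_\zeta)B^\top=V^{-1}BEB^\top$ is invertible.

Regard the rows $Y_1,\dots,Y_d$ of $B$ as vector fields, and let $Z_1,\dots,Z_{J-d}$ be a $C^1$ frame for $\ker D\theta_\zeta$. By the invertibility just shown, the $Y_i$ and $Z_l$ together span $\RR^J$. Hence the components of $\dot\ell_{\theta_\zeta}$ and of $\nu_\zeta=(Z_l^\top f_\zeta)_l$ span $T_{P_\zeta}$. Now $Y_i\Lambda_Q=Q(\dot\ell_{\theta_\zeta})_i$ depends on $\zeta$ only through $\theta_\zeta$, so $Z_lY_i\Lambda_Q=0$. In terms of the Lie bracket,
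\begin{equation}
\label{eq:bracket}
Y_i(Q\nu_{\zeta,l})=Y_iZ_l\Lambda_Q=[Y_i,Z_l]\Lambda_Q .
\end{equation}
Expand the bracket in the frame $(Y,Z)$. The right side becomes a linear combination of the components of $Q\dot\ell_{\theta_\zeta}$ and $Q\nu_\zeta$, with continuous coefficients that do not depend on $Q$.

For $\vartheta$ in a small ball $O$ around $\theta(P^\circ)$, solve
\[ \zeta'(t)=B^\top\{(D\theta_\zeta)B^\top\}^{-1}\{\vartheta-\theta(P^\circ)\},\qquad \zeta(0)=0,\quad 0\le t\le1 . \]
Then $\theta_{\zeta(1)}=\vartheta$, and the velocity is a combination of the $Y_i$. By \eqref{eq:bracket}, $Q\nu_{\zeta(t)}$ solves a linear differential equation driven by $Q\dot\ell_{\theta_{\zeta(t)}}$. Variation of constants and Fubini's theorem give
\[ Q\nu_{\zeta(1)}=Q\Bigl\{\Psi_0\nu_0+\int_0^1\Psi(t)\,\dot\ell_{\theta_{\zeta(t)}}\,dt\Bigr\}\quad\text{for all }Q\in\cD_0, \]
where the matrix $\Psi_0$ and the continuous matrix function $\Psi$ do not depend on $Q$. So $\nu_{\zeta(1)}$ equals the function in braces plus a constant, almost everywhere. The claim follows with $P=P_{\zeta(1)}$ and $g=g_0^2+\|\nu_0\|$.
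\end{proof}

Call a matrix $A$ \emph{hidden} at $P$ if there are nonnegative $q_j\in\cD$ with
\[ \int(g_0^2+\|\dot L_{\gamma(P)}\|)\,q_j\to0\quad\text{and}\quad V_{q_j}(\theta(P))\to A . \]
By convexity, $A\succeq0$. Fix elements of $\cD$ dual to a basis of $\mathrm{span}(1,T_P)$. Subtracting from $q_j$ a combination of them, with coefficients tending to zero, gives $Q_j\in\cD_0$ that annihilates $T_P$. For large $j$, uniformly over bounded $t\ge0$, the distribution $P_t=P+tQ_j$ then satisfies
\begin{equation}
\label{eq:hidden}
p_t\ge\{1-o(1)\}p,\qquad \theta(P_t)=\theta(P),\qquad \Sigma(P_t)\to\Sigma(P),\qquad V(P_t)\to V(P)+tA .
\end{equation}
The second statement holds because $Q_j\dot\ell_{\theta(P)}=0$ by \eqref{eq:if}. The same conclusions hold for nonnegative combinations of two such perturbations.

\begin{lemma}
\label{lem:spike}
For the geometric quantile, every nonempty open $\cU\subseteq\cP$ contains a $P$ with the following properties.
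\begin{enumerate}
\item[(i)] For every unit vector $w$, the matrix $I-ww^\top$ is hidden at $P$. The $q_j$ can be chosen with uniformly bounded supports and with $\|q_j\|_{L^s}\to0$ for $1\le s\le d/(d-1)$.
\item[(ii)] For every symmetric $A$, some $Q\in\cD_0$ annihilates $T_P$ and has $V_Q(\theta(P))=A$ and $Q\dot\ell_{\theta(P)}\dot\ell_{\theta(P)}^\top=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In Lemma~\ref{lem:envelope}, take $\vartheta\in O$ to be a Lebesgue point of $g$, and let $P$ be the corresponding distribution. Let $f\in\cD$ be a probability density supported in $\{2/3<\|x\|<4/3\}$, and put
\[ f_i(x)=2^{i(d-1)}f(2^i(x-\vartheta)),\qquad q_j=\frac1j\sum_{i=j+1}^{2j}f_i . \]
Since $\ddot\ell_\vartheta$ is homogeneous of degree $-1$ in $x-\vartheta$, we have $V_{q_j}(\vartheta)=\int\ddot\ell_0f$. The averages of $g$ over small balls around $\vartheta$ are bounded, so $\int gf_i=O(2^{-i})$ and $\int gq_j\to0$.

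For $s=d/(d-1)$, the $f_i$ all have the same $L^s$ norm as $f$, and their supports are disjoint. Hence $\|q_j\|_{L^s}=j^{-1/d}\|f\|_{L^s}\to0$. Interpolation with $L^1$ handles smaller $s$. As $f$ concentrates at $w$, the matrix $\int\ddot\ell_0f$ tends to $I-ww^\top$, and a diagonal sequence gives (i).

The pairs $(V_Q(\vartheta),Q\dot\ell_\vartheta\dot\ell_\vartheta^\top)$, over $Q\in\cD_0$ annihilating $T_P$, form a finite-dimensional linear space. This space is closed, so by (i) it contains every $(I-ww^\top,0)$. For $d\ge2$ the matrices $I-ww^\top$ span the symmetric matrices, which proves (ii).
\end{proof}

\begin{lemma}
\label{lem:infinite}
Let $A\ne0$ be hidden at $P$. Suppose that, for every $t_0$ and all large $j$, the class $\cP$ contains $P+tQ_j$ for $0\le t\le2t_0$. Then $\kf(L,\cP)=\infty$. If $A$ is singular, then also $\ko(L,\cP)=\infty$.
\end{lemma}

\begin{proof}
Write $V=V(P)$. Take $y\ne0$ with $Ay=\mu Vy$, and put $c=Vy$. By \eqref{eq:hidden},
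\[ c^\top\Gamma(P_t)c\to y^\top\Sigma(P)y/(1+\mu t)^2 . \]
Let $t_0\ge1$. By Lemma~\ref{lem:concave}, $\lambda(t)=1/\{c^\top S(P_t)c\}$ is positive and concave on $[0,2t_0]$, so $\lambda(1)/2\le\lambda(t_0)\le t_0\lambda(1)$. Also, as $j\to\infty$,
\[ \frac{\rho(P_{t_0},c)}{\rho(P_1,c)}=\{1+o(1)\}\,\frac{\lambda(1)}{\lambda(t_0)}\Bigl(\frac{1+\mu t_0}{1+\mu}\Bigr)^2 . \]
Since $A\ne0$, we can take $\mu>0$. The ratio is then at least a constant times $t_0$, which proves the first claim. If $A$ is singular we can also take $\mu=0$, and for that $c$ the ratio is at most $2+o(1)$. The quotient of the two ratios is unbounded in $t_0$, and it is at most $\kappa(P_{t_0})\kappa(P_1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}
\label{proof:unique}

The set of $P\in\cP$ at which $V(P)S(P)$ is not a scalar matrix is open. Suppose it is nonempty, and take $P$ in it as in Lemma~\ref{lem:spike}. For a symmetric $A$, take $Q$ from part (ii) of that lemma. By Lemma~\ref{lem:concave}, $\gamma$ is constant along $P+tQ$ for small $t$.

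The components of $\dot L_\gamma$ are linearly independent, so \eqref{eq:if} forces $V\dot\tau H^{-1}$ to be constant in $t$. Hence so is $B=VS$. Since $S$ is symmetric, $B\{V(P)+tA\}=\{V(P)+tA\}B^\top$. Therefore $BA=AB^\top$ for every symmetric $A$. Taking $A=I$ shows that $B$ is symmetric. It then commutes with all symmetric matrices and so is scalar, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{proof:upper}

\emph{Part (i).} All bounds are uniform over $P\in\cB_s(M)$. Since $R_P(\theta)\ge(1-\|u\|)\|\theta\|-2M$ and $R_P(0)=0$, we have $\|\theta(P)\|\le r_0=2M/(1-\|u\|)$. Let $\Theta$ be the closed ball of radius $r_0+1$. The exponent conjugate to $s$ is less than $d$, so H\"older's inequality gives
\begin{equation}
\label{eq:ui}
\sup_{P,\vartheta}P\bigl[\|X-\vartheta\|^{-1}1\{\|X-\vartheta\|\le h\}\bigr]\to0\quad\text{as }h\to0 .
\end{equation}
Next, $P(\|X\|\le2M)\ge1/2$. For a unit vector $w$, the set $\{x:\|x\|\le2M,\ |w^\top e_\vartheta(x)-t|\le\eps'\}$ has Lebesgue measure tending to zero with $\eps'$, uniformly in $w$, $t\in\RR$ and $\vartheta\in\Theta$. By H\"older's inequality, its probability is at most $1/8$ for some fixed $\eps'>0$. Apply this with $t=\pm1$ and $t=w^\top u$. Together with \eqref{eq:ui}, it gives a $c_0>0$ such that the eigenvalues of $\Sigma(P)$, and of $V_P(\vartheta)$ for $\vartheta\in\Theta$, lie in $[c_0,1/c_0]$.

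Let $\mathscr E$ be the convex set of pairs of symmetric matrices with eigenvalues in $[c_0/2,2/c_0]$, and take $G=\Theta\times\{\|z\|\le1\}\times\Theta\times\mathscr E$. By \eqref{eq:ui}, we can fix $h$ so that $PF_{\theta(P)}$ is as close as we wish to $(V(P),\Sigma(P))$. For this $h$, the function $F_\xi(x)$ is smooth in $\xi$, and it and each of its derivatives are bounded.

For every $\eta$, the risk of the first two terms in \eqref{eq:lossA} is uniquely minimized at $\phi=\theta(P)$, $z=0$, and the minimum does not depend on $\eta$. The risk of the last two terms has Hessian blocks $NV_P(\xi)+O(1)$ in $\xi$, the identity in $\eta$, and $O(1)$ off the diagonal. For large $N$ this Hessian is positive definite on $\Theta\times\mathscr E$, so there is a unique minimizer $(\xi,\eta)$. Comparison with $(\theta(P),\eta)$ gives $\xi-\theta(P)=O(N^{-1/2})$. Hence $\xi$ and $PF_\xi$ are interior points and $\eta=PF_\xi$.

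Continuity of the minimizer follows from uniqueness and compactness, so the loss is regular. In the coordinates $(\phi,z,(\xi,\eta))$, the Hessian at the minimizer is block diagonal. Since $\theta=\phi+z$,
\[ S(P)=\{NV(P)\}^{-1}+\eta_1^{-1}\eta_2\eta_1^{-1}. \]
This converges to $\Gamma(P)$ uniformly as $N\to\infty$ and then $h\to0$, which proves (i).

\smallskip
\emph{Part (ii).} Write $\theta^\star=\theta(P)$. The risk is $NR_P(\phi)+U(\phi,z)$, where $U$ is the risk of the last two terms in \eqref{eq:lossB}. We have $P\|X-\theta^\star\|^{-1}=\tr V/(d-1)\le b\tr\Sigma\le b$. Also $\|\dot\ell\|\le2$ and $\|e_\vartheta(x)-e_{\theta^\star}(x)\|\le2\|\vartheta-\theta^\star\|/\|x-\theta^\star\|$. Therefore
\[ P\dot\ell_\vartheta\dot\ell_\vartheta^\top\preceq\Sigma+8b\|\vartheta-\theta^\star\|I . \]
By Jensen's inequality, $(\ell_{\phi+z}-\ell_{\phi-z})^2\le2\int_{-1}^1(z^\top\dot\ell_{\phi+tz})^2\,dt$. If $\|\phi-\theta^\star\|\le r$, then the segment from $\phi-z$ to $\phi+z$ lies within $2r\le\delta$ of $\theta^\star$, and so
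\[ U(\phi,z)\ge\frac{a(a+b)}2z^\top\Sigma z-\frac{ab}2z^\top(\Sigma+16brI)z\ge\frac{a^2\delta}4\|z\|^2 . \]
If $\|\phi-\theta^\star\|>r$, then convexity gives $N\{R_P(\phi)-R_P(\theta^\star)\}\ge Na\delta r^2/2>2abr^2$, while $U\ge-2abr^2$. Hence the unique minimizer is $\phi=\theta^\star$, $z=0$.

To see that the risks are $C^3$, it suffices to consider $\int\|x-\alpha\|\,\|x-\beta\|\,q(x)\,dx$ for a Schwartz function $q$, since all other terms are smooth. After at most one integration by parts, each distributional derivative in $(\alpha,\beta)$ of order at most three is a sum of terms $\int f_1(x-\alpha)f_2(x-\beta)\tilde q(x)\,dx$. Here $\tilde q$ is Schwartz, one of $f_1,f_2$ is a derivative of the norm of order at most two, and the other is a derivative of order at most one. The former is locally integrable, and the latter is locally bounded and continuous off the origin. Centering the integral at the singularity of the former and using dominated convergence shows that each term is continuous.

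Now $U(\phi,0)=0$, and $U$ is even in $z$. By dominated convergence, $P(\ell_{\theta^\star+z}-\ell_{\theta^\star-z})^2=4z^\top\Sigma z+o(\|z\|^2)$. So the Hessian in $(\phi,z)$ is block diagonal, with positive definite blocks $NV$ and $(a+b)V-ab\Sigma$. This proves regularity and the formula for $S$. Diagonalizing $V$ and $\Sigma$ simultaneously, the eigenvalues of $\Gamma^{-1}S$ are
\[ \frac vN+\frac{v^2}{(a+b)v-ab}, \]
where $v\in(a,b)$ runs over the eigenvalues of $\Sigma^{-1}V$. On $[a,b]$ the second term has maximum $1$, at the endpoints, and minimum $4ab/(a+b)^2$, at $v=2ab/(a+b)$.

\smallskip
\emph{Part (iii).} Both losses are Lipschitz in $\gamma$, uniformly in $x$, and are differentiable at $\gamma^\star=\gamma(P)$ for almost every $x$. Let $\PP_n$ be the empirical distribution, $\GG_n=n^{1/2}(\PP_n-P)$, and $W_n(y)=n\PP_n(L_{\gamma^\star+y/\sqrt n}-L_{\gamma^\star})$. By Taylor's theorem and Lemma~19.31 of \citet{vdv},
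\[ W_n(y)=y^\top\GG_n\dot L_{\gamma^\star}+\tfrac12y^\top Hy+o_P(1), \]
uniformly on compact sets. Compactness, uniqueness of the minimizer and $H\succ0$ give $\mathsf EW_n(y)\ge c_1\|y\|^2$ for all admissible $y$, with $c_1>0$.

The maximal inequality for Lipschitz classes \citep[Example~19.7 and Corollary~19.35]{vdv} gives $\mathsf E\sup_{\|y\|\le2^i}|W_n-\mathsf EW_n|\le C2^i$. Summing over dyadic shells, $\sup_y|W_n-\mathsf EW_n|/(1+\|y\|^{3/2})=O_P(1)$. Hence the integral of $e^{-\omega W_n}$ outside a large ball is small with high probability, uniformly in $n$. By continuity and positivity of the prior, the posterior of $y$ is within $o_P(1)$ of $\nm_k(-H^{-1}\GG_n\dot L_{\gamma^\star},(\omega H)^{-1})$ in total variation.

By \eqref{eq:if}, the $\theta$-component of this mean is $-V^{-1}\GG_n\dot\ell_{\theta(P)}$. That equals $n^{1/2}\{\hat\theta_n-\theta(P)\}+o_P(1)$ \citep[Theorem~5.23]{vdv}, which gives \eqref{eq:bvm}. \qed

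\subsection{Proof of Theorem~\ref{thm:threshold}}
\label{proof:threshold}

The case $s>d/(d-1)$ is Theorem~\ref{thm:upper}(i). For $s\le d/(d-1)$, let $L$ be regular on $\cB_s(M)$, and take $P$ from Lemma~\ref{lem:spike}. The matrix $I-ww^\top$ is hidden, nonzero and singular. The corresponding $Q_j$ have $\|Q_j\|_{L^s}\to0$ and $\int\|x\|\,|Q_j|\to0$. So $P+tQ_j\in\cB_s(M)$ for bounded $t\ge0$ and large $j$, and Lemma~\ref{lem:infinite} gives $\ko=\infty$.

For the last assertion, suppose that $\kappa\equiv1$ on $\cP$, and take $P$ from Lemma~\ref{lem:spike}. Let $w_1,w_2$ be orthonormal and put $c_l=V(P)^{1/2}w_l$. Take $Q$ from part (ii) of the lemma with $A=c_1c_1^\top-c_2c_2^\top$. Along $P+tQ$, the sandwich variances in the directions $c_1$ and $c_2$ are positive multiples of $(1+t)^{-2}$ and $(1-t)^{-2}$. So the functions $S_l(t)=c_l^\top S(P+tQ)c_l$ satisfy
\[ (1+t)^2S_1(t)=C(1-t)^2S_2(t) \]
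for small $t$, with $C>0$. As in Lemma~\ref{lem:concave}, $H$ is affine in $t$. Hence each $S_l(t)$ has the form $\sum_m\beta_m/(1+\mu_mt)$, with $\mu_m$ real and $\beta_m\ge0$ not all zero. The display is thus an identity of rational functions. At $t=\sqrt{-1}$ it reads $S_1=-CS_2$, although both $S_1$ and $S_2$ have positive real part there. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{proof:exact}

The classes increase as $\delta\downarrow0$, so the limits exist. The upper bound follows from Theorem~\ref{thm:upper}(ii) on letting $N\to\infty$. For the lower bounds, fix $a<a'<b'<b$ and put $K'=b'/a'$. It suffices to prove them with $K'$ in place of $K$.

\emph{A base distribution.} Let $e$ be a random unit vector whose density with respect to the uniform law is the Poisson kernel $m(e)=(1-\|u\|^2)/\|e-u\|^d$. Poisson's formula, applied to the harmonic polynomials of degrees one and two, shows that $e$ has mean $u$ and covariance $\sigma I$, where $\sigma=(1-\|u\|^2)/d$. Let $\varrho$ be independent of $e$, with a smooth density compactly supported in $(0,\infty)$. Let $P_*$ be the law of $-\varrho\,m(e)\,e$. Its density lies in $\cD$, and
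\[ \theta(P_*)=0,\qquad \Sigma(P_*)=\sigma I,\qquad V(P_*)=\mathsf E(\varrho^{-1})(1-1/d)\,I . \]
Scale $\varrho$ so that $V(P_*)=a'\sigma I$. Choose $\delta<\sigma$ so that $V_{P_*}(\vartheta)\succ a\sigma I$ for $\|\vartheta\|\le2\delta$. Now let $L$ be any loss regular on $\cC_\delta(a,b)$.

For $\eps>0$, let $\cU_\eps$ be the open class of $P\in\cS$ such that
\[ \|\theta(P)\|<\eps,\qquad\|\Sigma(P)-\sigma I\|<\eps,\qquad\sup_{\|\vartheta\|\le2\delta}\|V_P(\vartheta)-V_{P_*}(\vartheta)\|<\eps . \]
It contains mixtures of $P_*$ with a small Gaussian component, and it lies in $\cC_\delta(a,b)$ when $\eps$ is small. Take $P\in\cU_\eps$ from Lemma~\ref{lem:spike}.

\emph{A triangle on which $\gamma$ is constant.} Let $w_1,w_2$ be orthonormal. Let $Q_{j,1}$ and $Q_{j,2}$ be the perturbations for the hidden matrices $A_1=I-w_2w_2^\top$ and $A_2=I-w_1w_1^\top$. For $t=(t_1,t_2)$ with $t_1,t_2\ge0$ and $t_1+t_2\le1$, put
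\[ P_t=P+\sigma(b'-a')(t_1Q_{j,1}+t_2Q_{j,2}). \]
Below, $o(1)$ refers to $j\to\infty$ followed by $\eps\to0$, and is uniform in $t$. By \eqref{eq:hidden}, $\Sigma(P_t)=\sigma I+o(1)$ and
\[ V(P_t)=\sigma\{a'I+(b'-a')(t_1A_1+t_2A_2)\}+o(1). \]
The matrix in braces is at most $b'I$. Moreover $V_{P_t}(\vartheta)\succeq\{1-o(1)\}V_P(\vartheta)$ for all $\vartheta$, because $p_t\ge\{1-o(1)\}p$. So the whole triangle eventually lies in $\cC_\delta(a,b)$. By Lemma~\ref{lem:concave}, $\lambda_l(t)=1/\{w_l^\top S(P_t)w_l\}$ is positive and concave on it. With $v(x)=a'+(b'-a')x$, we have
\begin{equation}
\label{eq:rho}
\rho(P_t,w_l)=\{1+o(1)\}\,\sigma\,v(t_l)^2/\lambda_l(t),\qquad l=1,2 .
\end{equation}
Set $x_0=1/(K'+1)$. Then $v(x_0)=2a'b'/(a'+b')$ and $v(1-x_0)=(a'^2+b'^2)/(a'+b')$.

\emph{Fixed learning rate.} Let $\bar\rho$ be the supremum of $\rho$ over the class, which we may assume is finite. Concavity on the edge $t_2=0$, with \eqref{eq:rho} at its endpoints, gives
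\[ \lambda_1(x_0,0)\ge\{1-o(1)\}\,\frac\sigma{\bar\rho}\{(1-x_0)a'^2+x_0b'^2\}=\{1-o(1)\}\,\frac{\sigma a'b'}{\bar\rho}. \]
Using \eqref{eq:rho} again, $\rho(P_{(x_0,0)},w_1)\le\{1+o(1)\}\,\bar\rho\cdot4a'b'/(a'+b')^2$. Hence $\kf\ge(K'+1)^2/(4K')$.

\emph{Oracle learning rate.} Consider the points $t=(1-x_0,x_0)$ and $t'=(x_0,1-x_0)$ on the edge $t_1+t_2=1$. If $\lambda$ is positive and concave on $[0,1]$, then $\lambda(x)/x$ is nonincreasing. Since $(1-x_0)/x_0=K'$, it follows that $\lambda_1(t)\le K'\lambda_1(t')$ and $\lambda_2(t')\le K'\lambda_2(t)$. Also $v(1-x_0)/v(x_0)\ge K'/2$. By \eqref{eq:rho},
\[ \kappa(P_t)\,\kappa(P_{t'})\ge\frac{\rho(P_t,w_1)}{\rho(P_{t'},w_1)}\cdot\frac{\rho(P_{t'},w_2)}{\rho(P_t,w_2)}\ge\{1-o(1)\}\Bigl(\frac{K'}4\Bigr)^2 . \]
Hence $\ko\ge K'/4$.

\emph{Nondegenerate losses.} Here Theorem~\ref{thm:unique} gives $\kappa(P_{(1,0)})=K'+o(1)$. Conversely, $L=\ell$ has $a<\rho<b$ throughout the class, so its $\kf$ is at most $K$. \qed

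\subsection{Proof of Theorem~\ref{thm:kinks}}
\label{proof:kinks}

Take $O$ and $g$ from Lemma~\ref{lem:envelope} with $\cU=\cP$. For $\vartheta\in O$, define
\[ C(\vartheta)=\sup\Bigl\{\tr V_q(\vartheta):\ q\in\cD,\ q\ge0,\ \int gq=1\Bigr\}. \]
Suppose that $C$ is finite on $O$. It is lower semicontinuous, so by Baire's theorem it is bounded by some $C_0$ on a smaller ball $O'$. Since $V_q\succeq0$, for $\vartheta,\vartheta'\in O'$ and nonnegative $q\in\cD$ we have
\[ \Bigl\|\int(\dot\ell_\vartheta-\dot\ell_{\vartheta'})\,q\Bigr\|\le C_0\|\vartheta-\vartheta'\|\int gq . \]
By Lebesgue differentiation, for almost every $x$ the map $\vartheta\mapsto\dot\ell_\vartheta(x)$ is Lipschitz on the rational points of $O'$. Its continuous extension is a subgradient of $\vartheta\mapsto\ell_\vartheta(x)$ everywhere in $O'$. A convex function with a continuous selection of subgradients is differentiable, which contradicts the assumption that $\ell$ has kinks.

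So $C(\vartheta)=\infty$ for some $\vartheta\in O$. There are then nonnegative $q_j\in\cD$ with $\tr V_{q_j}(\vartheta)=1$ and $\int gq_j\to0$. Along a subsequence, $V_{q_j}(\vartheta)$ converges to some $A\ne0$. This matrix is hidden at the distribution $P$ that Lemma~\ref{lem:envelope} assigns to $\vartheta$. By the first statement in \eqref{eq:hidden}, $P+tQ_j\in\cP$ for bounded $t\ge0$ and large $j$. Lemma~\ref{lem:infinite} now gives $\kf(L,\cP)=\infty$. \qed

\end{document}
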